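\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Nb}{\bar{N}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\tail}{tail}

\begin{document}

\title{Proximal Mapping of the FCTN Regularizer: Full-Rank Outputs and Dimension-Free Randomized Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \textit{fully-connected tensor network} (FCTN) regularizer averages the nuclear norms of all balanced unfoldings of a tensor. It has recently been accelerated by randomized Tucker compression, which presumes that its outputs have low multilinear rank. We ask whether they do. For tensors of order $N\le3$, the proximal mapping with threshold $\tau$ sends $\Y$ to a tensor of multilinear rank at most $9\|\Y\|_F^2/\tau^2$. For every $N\ge4$ no such bound exists: in every large dimension, an open set of inputs with $\|\Y\|_F\le4N\tau$ has outputs of full multilinear rank. Ranks proportional to the dimension also occur for gradient-domain and smooth nonconvex variants. We then show that compression is nevertheless justified. Compressing the input to multilinear rank $k$ changes the output by at most a negative power of $k$, uniformly in the dimensions and with no assumption on the spectrum of the input. For orders four and five the worst-case error is $\Theta(k^{-1/2})$. A Gaussian sketch attains this rate, and no subspace chosen from the mode Gram matrix improves it.
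\end{abstract}

\section{\textbf{Introduction}}

\IEEEPARstart{C}{olor} videos, hyperspectral sequences and dynamic magnetic resonance images are stored as high-order tensors, and they are often noisy or incomplete. A standard way to restore them is to penalize the nuclear norms of several unfoldings. The Tucker format suggests the single-mode unfoldings \cite{snn,tomioka}, while the FCTN format \cite{fctn} suggests all balanced unfoldings \cite{liu}. Qin \textit{et al.} \cite{qin} apply the latter penalty to gradient tensors, following \cite{tctv}, and allow nonconvex functions of the singular values. They also insert a randomized Tucker compression into their solver, and report a ninefold average speed-up with little loss of accuracy.

The theory of these penalties has concentrated on recovering a target that is assumed to have low rank. It includes error bounds \cite{tomioka}, exact recovery conditions \cite{liu}, and lower bounds on the number of measurements \cite{mu}. These results do not describe the rank of the minimizer for a general input. For matrices, that rank is controlled by the regularization parameter \cite{svt,shang}. For overlapped tensor penalties, small ranks have been observed numerically \cite{yao}.

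\subsection{\textbf{Our Motivations}}

Let $R$ be the average of the nuclear norms of the balanced unfoldings, and let
\begin{equation}\label{prox}
\prox_\tau(\Y)=\arg\min_{\X}\ \tfrac12\|\X-\Y\|_F^2+\tau R(\X).
\end{equation}
This is the basic denoising problem for $R$. It is also the subproblem for each gradient tensor when the models of \cite{qin}, with the convex penalty used in their comparisons, are treated by the \textit{alternating direction method of multipliers} (ADMM).

\subsubsection{\textbf{Modeling perspective}}
In \cite{qin} the penalty acts on balanced unfoldings, whereas the compression acts on single modes. For $N\ge4$ no single-mode unfolding is penalized, and the penalized unfoldings cross one another, as $12|34$ and $13|24$ do. \textit{Does the output of \eqref{prox} have low multilinear rank, or even low balanced ranks?} To our knowledge this question has not been studied.

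\subsubsection{\textbf{Computational perspective}}
The closest earlier analysis is that of Oh \textit{et al.} \cite{oh}, who compress a matrix before thresholding it and control the error by nonexpansiveness. For tensors this argument gives $\|\prox_\tau(\Y)-\prox_\tau(\hat\Y)\|_F\le\|\Y-\hat\Y\|_F$, which can be combined with Frobenius-norm bounds for randomized Tucker compression \cite{minster,survey,qin}. The result is not uniform in the dimension. For example, the diagonal tensor with $n$ entries $n^{-1/2}$ is at distance at least $\sqrt{1-k/n}$ from all tensors of multilinear rank $k$. \textit{Does a sketch size independent of the dimensions suffice for \eqref{prox}, and how large must it be?}

\subsection{\textbf{Our Contributions}}

1) We prove that the rank of $\prox_\tau(\Y)$ is bounded in terms of $\|\Y\|_F/\tau$ exactly when $N\le3$. For all $N\ge4$ we give an explicit family of full-rank outputs, and we transfer it to the gradient-domain nonconvex regularizer of \cite{qin}.

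2) We prove that the outputs are nevertheless close to low multilinear rank, at a polynomial rate independent of the dimensions. For $N=4$ the distance to rank $k$ is $O(k^{-1})$.

3) We bound the effect of compression by the \emph{spectral} norm of the discarded part. This gives a dimension-free guarantee for the fixed-rank algorithm of \cite{qin} at every order. For $N=4,5$ we prove a matching lower bound.

All proofs are given in the appendices.

\section{\textbf{Notations and Preliminaries}}

\subsubsection{\textbf{Notations}}
Tensors lie in $\mathbb R^{I_1\times\cdots\times I_N}$, and $h=\lfloor N/2\rfloor$. For $S\subset[N]$, the matrix $X_S$ is the unfolding of $\X$ whose rows are indexed by the modes in $S$. We write $X_{(t)}=X_{\{t\}}$. The multilinear rank is the list of the ranks of the $X_{(t)}$. The spectral, nuclear and Frobenius norms are $\|\cdot\|_2$, $\|\cdot\|_*$ and $\|\cdot\|_F$. Eigenvalues $\lambda_i$ and singular values $\sigma_i$ are in decreasing order and are padded with zeros. The partial trace onto mode $t$ is $\tr_{S\setminus t}$. The letter $C$ denotes constants that depend only on $N$.

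\subsubsection{\textbf{FCTN regularizer}}
A set $S$ is \emph{balanced} if $|S|\in\{h,N-h\}$. Let $\Nb$ be the number of unordered balanced bipartitions. Sums over $S$ always range over balanced sets. For any fixed mode $t$, the FCTN nuclear norm \cite{liu} with equal weights is
\[
R(\X)=\frac1{\Nb}\sum_{S\ni t}\|X_S\|_* .
\]
Let $X_S=U\Sigma V^T$ be a compact SVD. By \cite{watson}, $\partial R(\X)$ consists of the averages $\Z=\Nb^{-1}\sum_{S\ni t}\Z^S$ in which $\Z^S$ unfolds along $S$ to
\begin{equation}\label{sub}
UV^T+W,\qquad U^TW=0,\quad WV=0,\quad\|W\|_2\le1 .
\end{equation}
We call $UV^T$ the \emph{polar factor}. The set $\partial R(\X)$ does not change when $\X$ is multiplied by a positive number. We have $\X=\prox_\tau(\Y)$ if and only if $\Y=\X+\tau\Z$ for some $\Z\in\partial R(\X)$, and then
\begin{equation}\label{energy}
\|\Y\|_F^2=\|\X\|_F^2+2\tau R(\X)+\tau^2\|\Z\|_F^2 .
\end{equation}
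Put $A_S=(X_SX_S^T)^{1/2}$. The matrix \eqref{sub} multiplied by $X_S^T$ equals $A_S$. Taking partial traces gives
\begin{equation}\label{K}
Z_{(t)}X_{(t)}^T=K_t:=\frac1{\Nb}\sum_{S\ni t}\tr_{S\setminus t}A_S\succeq0 .
\end{equation}

Mode products with contractions do not increase $R$, and those with isometries preserve it. Hence isometries map subgradients to subgradients. As in the matrix case \cite{oh}, for matrices $F_t$ with orthonormal columns,
\begin{equation}\label{core}
\prox_\tau(\mathcal C\times_1F_1\cdots\times_NF_N)=\prox_\tau(\mathcal C)\times_1F_1\cdots\times_NF_N .
\end{equation}
After compression, therefore, \eqref{prox} only needs to be solved on the small core.

\subsubsection{\textbf{Quantum Shearer inequality}}
For a positive semidefinite matrix $\rho$ of trace one, let $H(\rho)=-\tr\rho\log\rho$.

\begin{Lemma}[Carlen and Lieb \cite{carlen}; see {\cite[Cor.~III.1]{berta}}]\label{shearer}
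Let $\rho$ act on a tensor product of finite-dimensional spaces, and let $\rho_B$ be its partial trace onto the factors in $B$. If every factor belongs to at least $p$ of the sets $B_1,\dots,B_m$, then $pH(\rho)\le\sum_jH(\rho_{B_j})$.
\end{Lemma}

\section{\textbf{Rank of the FCTN Proximal Mapping}}\label{secrank}

\subsection{\textbf{Orders Two and Three}}

For $N\le3$ the single-mode unfoldings are themselves balanced, and the behavior of matrix thresholding persists.

\begin{Proposition}\label{low}
If $N\le3$, every unfolding of $\prox_\tau(\Y)$ has rank at most $9\|\Y\|_F^2/\tau^2$.
\end{Proposition}

\subsection{\textbf{Orders Four and Higher}}

A polar factor of rank $k$ has Frobenius norm $\sqrt k$. In view of \eqref{energy}, a small input can have an output of high rank only if the subgradients of different unfoldings cancel. The next lemma shows that they can.

\begin{Lemma}[\textbf{Cancellation}]\label{cancel}
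Let $N\ge4$ and $k\ge2$. For $0\le i,j<k$ and $c\in\{0,1\}^{N-2}$, write $|c|$ for the number of ones in $c$, and define
\[
\B(i,j,c)=\begin{cases}\dfrac1{i!\,j!},&j=i+|c|,\\[4pt]0,&\text{otherwise.}\end{cases}
\]
Then $\B$ has multilinear rank $(k,k,2,\dots,2)$, and every balanced unfolding that separates modes $1$ and $2$ has rank $k$. Yet some $\Z\in\partial R(\B)$ satisfies $\|\Z\|_F\le3\sqrt N$.
\end{Lemma}

The polar factor of each separating unfolding is concentrated on about $k$ entries. In a crossing unfolding, those entries lie almost outside the row and column spaces, so the free term $W$ in \eqref{sub} can remove them.

\begin{Theorem}[\textbf{Full-Rank Outputs}]\label{full}
Let $N\ge4$, $n\ge2N$ and $\tau>0$. There is a nonempty open set of tensors $\Y\in\mathbb R^{n\times\cdots\times n}$ with $\|\Y\|_F<4N\tau$ for which $\prox_\tau(\Y)$ has multilinear rank $(n,\dots,n)$. For these inputs, every balanced unfolding of $\prox_\tau(\Y)$ has rank at least $\lfloor n/2\rfloor-N+2$.
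\end{Theorem}

Thus, for $N\ge4$, no Tucker subspace smaller than the whole space need contain the output, however it is chosen. Even the penalized unfoldings can have unbounded rank.

\section{\textbf{Dimension-Free Compression of the FCTN Proximal Mapping}}\label{seccomp}

In this section $N\ge4$. Since $\prox_\tau(\Y)=\tau\prox_1(\Y/\tau)$, we take $\tau=1$ and write $\prox=\prox_1$. We assume only that $\|\Y\|_F\le s$, where $s\ge1$. Let $\X=\prox(\Y)$ and $\Z=\Y-\X$, and define
\[
\kappa=\frac{N-1}{N-h}\in(1,2),\qquad a=\frac h{\kappa h-1}>\frac12,\qquad\beta=\min\{a,1\}.
\]
For $N=4,5,6,7$ the values of $a$ are $1,\frac65,\frac34,\frac67$. In particular $\beta=1$ for $N=4,5$.

\subsection{\textbf{Spectral Decay of the Output}}

The analysis rests on the positive semidefinite matrix
\[
M_t=X_{(t)}^TK_t^\dagger X_{(t)},
\]
which acts on the modes other than $t$. We write $\mu_{t,i}=\lambda_i(M_t)$.

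\begin{Lemma}[\textbf{Mode-Wise Factorization}]\label{factor}
For every mode $t$,
\begin{equation}\label{fac}
X_{(t)}=Z_{(t)}M_t=Y_{(t)}M_t(I+M_t)^{-1},\qquad K_t=Z_{(t)}M_tZ_{(t)}^T .
\end{equation}
Moreover, $M_t\preceq\Nb\,(I_{S\setminus t}\otimes A_{S^c})$ for every balanced $S\ni t$.
\end{Lemma}

The ridge-type formula in \eqref{fac} recalls the variational form of the matrix nuclear norm \cite{argyriou}. The essential feature here is that $M_t$ is dominated simultaneously by matrices that act on different, overlapping sets of modes. Lemma~\ref{shearer} turns this into eigenvalue decay. That step is a spectral counterpart of the linearized Loomis--Whitney inequality for ranks \cite{gromov}.

\begin{Theorem}\label{decay}
For every mode $t$ and every $k\ge1$,
\begin{equation}\label{mu}
\mu_{t,k}\le Cs^2k^{-1/\kappa},\qquad\mu_{t,k}\le e^{Cs^2}k^{-a},\qquad\sum_{i\ge1}i^{a-1}\mu_{t,i}\le e^{Cs^2}.
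\end{equation}
Consequently, $\prox(\Y)$ is within Frobenius distance $\min\{Cs^3k^{-1/\kappa},\,e^{Cs^2}k^{-a}\}$ of a tensor of multilinear rank at most $(k,\dots,k)$.
\end{Theorem}

\subsection{\textbf{Theoretical Analysis on Error Upper Bounds}}

The subspaces in Theorem~\ref{decay} depend on the unknown output. The next result applies to subspaces computed from the input.

\begin{Theorem}[\textbf{Spectral-Norm Stability}]\label{stable}
Let $P$ be an orthogonal projection in mode $t$, and let $\eta=\|(I-P)Y_{(t)}\|_2$. Then
\begin{align}
\|(I-P)X_{(t)}\|_F&\le Cs^\kappa\eta,\label{contain}\\
\|\prox(\Y)-\prox(\Y\times_tP)\|_F&\le\min\bigl\{e^{Cs^2}\eta^\beta,\ Cs^2(\eta/s)^{1/\kappa}\bigr\}.\label{err}
\end{align}
\end{Theorem}

Every input admits a projection of rank $k$ with $\eta\le s/\sqrt{k+1}$. The error is therefore small even when the compression discards almost all of the Frobenius norm of $\Y$.

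\begin{Remark}
Theorems~\ref{decay} and~\ref{stable} concern the joint mapping \eqref{prox}. They fail if one balanced unfolding is thresholded on its own. Take $\Y(i_1,\dots,i_4)=(2/n)\,\delta_{i_1i_2}\delta_{i_3i_4}$, so that $\|\Y\|_F=2$. Thresholding $Y_{\{1,2\}}$ at level one returns $\Y/2$, which is at distance at least $\sqrt{1-k/n}$ from multilinear rank $k$. The guarantee thus requires a solver to compress before it splits $R$ into its separate terms.
\end{Remark}

\subsection{\textbf{Theoretical Analysis on Error Lower Bounds}}

A \emph{Gram rule} of size $k$ selects a random subspace of dimension at most $k$ whose law depends only on $Y_{(1)}Y_{(1)}^T$. Examples are the leading eigenspace of this matrix and the range of a Gaussian sketch with any number of power iterations.

\begin{Theorem}\label{lower}
Let $N\ge4$, $k\ge1$ and $n\ge2k+N$. For every Gram rule of size $k$ there is $\Y\in\mathbb R^{n\times\cdots\times n}$ with $\|\Y\|_F\le2\sqrt N$ and the following property. Every approximation $\X'$ whose mode-$1$ fibers lie in the selected subspace satisfies
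\[
\mathbb E\|\prox(\Y)-\X'\|_F\ge\frac1{4\sqrt k}.
\]
\end{Theorem}

Hence the power of $\eta$ is optimal in \eqref{contain} for all $N\ge4$, and in \eqref{err} for $N=4,5$. At order four the best subspaces give error $O(k^{-1})$, while the leading singular subspaces of the input give only $\Theta(k^{-1/2})$.

\section{\textbf{Related Applications}}\label{secapp}

\subsection{\textbf{Gradient-Domain Nonconvex Regularization}}

Let $\nabla_t$ be the mode-$t$ product with the circulant matrix $D_n$ whose first row is $(-1,1,0,\dots,0)$. For a nonempty set $\Gamma\subset[N]$, the regularizer of \cite{qin} with equal weights is
\[
\|\X\|_{\mathfrak{FN}}=\frac1{|\Gamma|}\sum_{t\in\Gamma}R_\Phi(\nabla_t\X),\qquad R_\Phi(\mathcal G)=\frac1{\Nb}\sum_{S\ni1}\sum_i\Phi(\sigma_i(G_S)).
\]

\begin{Theorem}\label{grad}
Let $N\ge4$ and $n\ge4N$. Let $\Phi$ be concave, nondecreasing and differentiable on $[0,\infty)$, with $\Phi(0)=0$, $\Phi'(0)=1$ and $\Phi'$ being $L$-Lipschitz. Let $\tau>0$ satisfy $4\tau L<1$. Then there is $\Y\in\mathbb R^{n\times\cdots\times n}$ with $\|\Y\|_F\le7N\tau$ such that $\frac12\|\X-\Y\|_F^2+\tau\|\X\|_{\mathfrak{FN}}$ has a unique global minimizer. This minimizer and all its gradient tensors have rank $\lfloor n/2\rfloor$ in every mode.
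\end{Theorem}

The hypotheses cover $\Phi(x)=x$, with $L=0$, as well as the normalized logarithmic, SCAD and MCP penalties.

\subsection{\textbf{Fixed-Rank Randomized Compression}}

Algorithm 1 of \cite{qin} treats the modes in turn. Let $A$ be the unfolding of the current core, and let $G$ be a standard Gaussian matrix with $l=k+p$ columns, where $l$ does not exceed either dimension of $A$. The algorithm performs three steps.
\begin{enumerate}
\item It forms $T_1=(AA^T)^qAG$ and $T_2=A^TT_1$, with orthonormal QR factors $Q_1$ and $Q_2$.
\item It computes a column-pivoted QR factorization $\tilde Q\tilde R\tilde P^T$ of $D=Q_1^TAQ_2$.
\item It lets $F$ be the first $k$ columns of $Q_1\tilde Q$ and replaces $A$ by $F^TA$.
\end{enumerate}
Let $\hat\Y=\Y\times_1F_1F_1^T\cdots\times_NF_NF_N^T$ be the result.

\begin{Theorem}\label{alg}
Let $N\ge4$, $\|\Y\|_F\le s$, $s\ge1$, $k,p\ge2$ and $q\ge0$. With independent sketches,
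\[
\mathbb E\|\prox(\Y)-\prox(\hat\Y)\|_F\le\min\bigl\{e^{Cs^2}(p/k)^{\beta/2},\ Cs^2(p/k)^{1/(2\kappa)}\bigr\}.
\]
For $N=4,5$ and fixed $p$ and $s\ge2\sqrt N$, the supremum of the left side over all dimensions and inputs is $\Theta(k^{-1/2})$.
\end{Theorem}

At these orders, cores of side $\Theta(\varepsilon^{-2})$ are therefore necessary and sufficient for this algorithm to reach accuracy $\varepsilon$.

\section{\textbf{Conclusions and Future Work}}

From order four onward, the FCTN regularizer does not enforce low rank, because crossing unfoldings can cancel one another's subgradients. Its outputs are still compressible at a dimension-free rate, and the cost of randomized compression is determined exactly, up to constants, at orders four and five.

Several questions remain open. For $N\ge6$ the exponent in \eqref{err} is only known to lie between $a$ and $1$. The singular values in Lemma~\ref{cancel} decay factorially, so the best rate in Theorem~\ref{decay} is not determined. We do not know whether the factor $e^{Cs^2}$ can be made polynomial at the sharp rate. The counterexample uses equal weights and does not cover $\ell_q$ penalties with $q<1$. Finally, our bounds treat one proximal step, and not the accumulation of errors along an ADMM run.

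\appendices

\section{\textbf{Proofs for Section \ref{secrank}}}

\begin{proof}[Proof of Proposition~\ref{low}]
Let $\Y=\X+\tau\Z$. Since $\{t\}$ is balanced, $K_t\succeq A_{\{t\}}/\Nb$. For a singular triple $(x_i,u_i,v_i)$ of $X_{(t)}$ with $x_i>0$, \eqref{K} gives
\[
x_i\,u_i^TZ_{(t)}v_i=u_i^TK_tu_i\ge x_i/\Nb .
\]
Hence $\operatorname{rank}X_{(t)}\le\Nb^2\|\Z\|_F^2$. Now use $\Nb\le3$ and \eqref{energy}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{cancel}]
Any $N-1$ indices of a nonzero entry determine the remaining one. The rows of each single-mode unfolding therefore have disjoint supports. They are nonzero, as the entries with $c=0$ and those with $i=0$, $j=|c|=1$ show. This gives the multilinear rank.

Let $J=\{3,\dots,N\}$ and $d=N-2$. We choose $\Z^S$ for each balanced $S\ni1$.

\textit{Step 1: unfoldings with $2\in S$.} A column of $B_S$ depends only on the number of ones in its index, so the rank is at most $N$. Let $\Z^S$ be the polar factor. Then $\|\Z^S\|_F\le\sqrt N$.

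\textit{Step 2: polar factors of the other unfoldings.} Now $S=\{1\}\cup T$ with $T\subset J$. Since $N\ge4$, the set $T$ is nonempty and proper. Rows are indexed by $(i,b)$ with $b\in\{0,1\}^T$, and columns by $(j,b')$ with $b'\in\{0,1\}^{J\setminus T}$. We have $B_S=\sum_{m=0}^{k-1}u_mv_m^T$, where
\[
u_m(i,b)=\frac{\mathbf 1[i+|b|=m]}{i!},\qquad v_m(j,b')=\frac{\mathbf 1[j-|b'|=m]}{j!}.
\]
The $u_m$ are nonzero with disjoint supports, and so are the $v_m$. Thus the rank is $k$, and the polar factor is $O_T=\sum_m\hat u_m\hat v_m^T$, where hats denote normalization.

Let $\E_T$ be the tensor with a one at each position $(i,\,i+|T|,\,\mathbf 1_T)$, $0\le i<k-|T|$, and zeros elsewhere. Fix such an $i$, and put $m=i+|T|$ and $x=(i+1)^{-2}$. The vector $u_m$ equals $1/i!$ at $(i,\mathbf 1_T)$. Changing $r$ of these ones to zeros multiplies the entry by at most $(i+1)^{-r}$, so $\|u_m\|^2\le(1+x)^{|T|}/(i!)^2$. In the same way, $v_m$ equals $1/m!$ at $(m,0)$ and $\|v_m\|^2\le(1+x)^{d-|T|}/(m!)^2$.

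It follows that the entry of $\hat u_m\hat v_m^T$ at the chosen position is at least $(1+x)^{-d/2}\ge1-dx/2$. The squared distance from $\hat u_m\hat v_m^T$ to the corresponding matrix unit is then at most $dx$. Each term with $m<|T|$ has norm one, and different $m$ have disjoint supports. Therefore
\begin{equation}\label{polar}
\|O_T-(\E_T)_S\|_F^2\le d+d\pi^2/6\le3N .
\end{equation}

\textit{Step 3: the free terms.} Let $T'$ be the image of $T$ under the cyclic shift of $J$. Then $|T'|=|T|$ and $T'\ne T$. The matrix $E=(\E_{T'})_S$ has its ones in rows $(i,\mathbf 1_{T\cap T'})$ and columns $(j,\mathbf 1_{T'\setminus T})$, where $j=i+|T|$. These rows are distinct, as are the columns, so $\|E\|_2\le1$.

The $i$-th of these rows lies in the support of $u_m$ with $m=i+|T\cap T'|$, and the $i$-th column lies in the support of $v_m$. Let $i\ge1$. Since $T\cap T'\ne T$, the vector $u_m$ also has an entry $1/(i-1)!$. Since $T'\setminus T\ne\emptyset$, the vector $v_m$ also has an entry $1/(j-1)!$. So the entries of $\hat u_m$ and $\hat v_m$ in that row and column are at most $1/i$.

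Let $\Pi$ and $\Pi'$ project onto the column and row spaces of $B_S$. We have shown that $\|\Pi E\|_F^2$ and $\|E\Pi'\|_F^2$ are at most $1+\pi^2/6<3$. The matrix $W=-(I-\Pi)E(I-\Pi')$ satisfies the conditions in \eqref{sub}, and
\begin{equation}\label{free}
\|W+E\|_F^2=\|\Pi E\|_F^2+\|(I-\Pi)E\Pi'\|_F^2\le6 .
\end{equation}

\textit{Step 4: summation.} Let $\Z^S$ unfold to $O_T+W$. By \eqref{polar} and \eqref{free},
\[
\|\Z^S-(\E_T-\E_{T'})\|_F\le\sqrt{3N}+\sqrt6\le3\sqrt N .
\]
The map $T\mapsto T'$ permutes the sets that occur, so $\sum_T(\E_T-\E_{T'})=0$. Averaging over all $S\ni1$ gives $\|\Z\|_F\le3\sqrt N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{full}]
Put $k=\lfloor n/2\rfloor-N+2\ge2$. Let $\X_0$ be the direct sum of the $N$ cyclic mode shifts of $\B$. If $n$ is odd, add a $1\times\cdots\times1$ block equal to one. Each mode then has size and rank $n$, because $2k+2(N-2)=2\lfloor n/2\rfloor$. Each balanced bipartition separates two cyclically adjacent modes, so its unfolding has rank at least $k$.

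The regularizer is invariant under mode permutations, and the unfoldings of a direct sum are block diagonal. The direct sum of the subgradients from Lemma~\ref{cancel}, with an entry one for the extra block, is therefore a subgradient:
\begin{equation}\label{Z0}
\Z_0\in\partial R(\X_0),\qquad\|\Z_0\|_F^2\le9N^2+1 .
\end{equation}
For small $\epsilon>0$, the input $\Y=\epsilon\X_0+\tau\Z_0$ has norm less than $4N\tau$, and $\prox_\tau(\Y)=\epsilon\X_0$. Since $\prox_\tau$ is continuous and rank is lower semicontinuous, the conclusion holds in a neighborhood of $\Y$.
\end{proof}

\section{\textbf{Proofs for Section \ref{seccomp}}}

By \eqref{energy}, $\|\X\|_F\le s$, $\|\Z\|_F\le s$ and $R(\X)\le s^2/2$.

\begin{proof}[Proof of Lemma~\ref{factor}]
Fix a balanced $S\ni t$, and write $X_S=A_S^{1/2}OA_{S^c}^{1/2}$ with $O$ the polar factor. Take a vector $e$ in mode $t$ and a vector $\phi$ in the other modes. Reshape $\phi$ as a matrix $\Psi$ with rows indexed by $S\setminus t$ and columns by $S^c$. Then
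\[
e^TX_{(t)}\phi=\bigl\langle A_S^{1/2}(e\otimes I),\ OA_{S^c}^{1/2}\Psi^T\bigr\rangle .
\]
The first factor has squared Frobenius norm $e^T(\tr_{S\setminus t}A_S)e\le\Nb\,e^TK_te$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
(e^TX_{(t)}\phi)^2\le\Nb\,(e^TK_te)\;\phi^T(I\otimes A_{S^c})\phi .
\end{equation}
Thus $\ker K_t\subset\ker X_{(t)}^T$, and $K_tK_t^\dagger X_{(t)}=X_{(t)}$. With \eqref{K} this gives $Z_{(t)}M_t=X_{(t)}$. It follows that $Z_{(t)}M_tZ_{(t)}^T=K_t$ and $Y_{(t)}M_t=X_{(t)}(M_t+I)$, which proves \eqref{fac}.

For $e=K_t^\dagger X_{(t)}\phi$, both $e^TX_{(t)}\phi$ and $e^TK_te$ equal $\phi^TM_t\phi$. So \eqref{cs} gives the last assertion.
\end{proof}

For integers $r,k\ge1$ define
\[
\tail(r)=\max_{S\text{ balanced}}\sum_{i>r}\sigma_i(X_S),\qquad g(k)=\sum_t\sum_{i>k}\lambda_i(K_t).
\]
Let $v_{t,i}$ be orthonormal eigenvectors of $M_t$ for the eigenvalues $\mu_{t,i}$, and put $y_{t,i}=\|Z_{(t)}v_{t,i}\|$. Then $\sum_iy_{t,i}^2\le s^2$. The following three inequalities link $\mu$, $\tail$ and $g$ in a cycle.

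\begin{Lemma}\label{three}
For all $r,k\ge1$,
\begin{align}
\mu_{t,i}&\le\Nb\tail(r)/r\qquad\text{if }i>(4r)^\kappa,\label{a1}\\
\tail(k^h)&\le\Nb\,g(k),\label{a2}\\
g(k)&\le\sum_t\sum_{i>k}\mu_{t,i}\,y_{t,i}^2 .\label{a3}
\end{align}
\end{Lemma}

\begin{proof}
For \eqref{a1}, take $\lambda>\tail(r)/r$. Let $\Pi$ be the spectral projection of $M_t/\Nb$ for the eigenvalues that are at least $\lambda$. Suppose its rank $m$ is positive, and put $\rho=\Pi/m$. Every set $B\subset[N]\setminus t$ of size $N-h$ is the complement of a balanced set containing $t$. Hence $\lambda\Pi\preceq I\otimes A_B$ by Lemma~\ref{factor}.

Inversion reverses the order of positive definite matrices. So for $\epsilon>0$ we have $\tr\rho_B(A_B+\epsilon I)^{-1}\le1/\lambda$, and the matrix $F=I+\lambda(A_B+\epsilon I)^{-1}$ satisfies $\tr\rho_BF\le2$. The nonnegativity of relative entropy, followed by Jensen's inequality, gives
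\[
H(\rho_B)\le\tr\rho_B\log F+\log\tr F^{-1}\le\log2+\log\tr F^{-1}.
\]
As $\epsilon\to0$,
\[
\tr F^{-1}\to\sum_i\frac{\sigma_i(X_B)}{\sigma_i(X_B)+\lambda}\le r+\frac{\tail(r)}\lambda\le2r .
\]
Thus $H(\rho_B)\le\log(4r)$. Each mode other than $t$ lies in a fraction $1/\kappa$ of the sets $B$, so Lemma~\ref{shearer} gives $\log m=H(\rho)\le\kappa\log(4r)$. Letting $\lambda$ decrease to $\tail(r)/r$ proves \eqref{a1}.

For \eqref{a2}, we may assume $|S|=h$ by transposition. Let $P_t$ project onto $k$ leading eigenvectors of $K_t$. The projection $P=\bigotimes_{t\in S}P_t$ has rank at most $k^h$. Also $I-P\preceq\sum_{t\in S}(I-P_t)$, where each term acts on its own mode. Hence
\[
\sum_{i>k^h}\sigma_i(X_S)\le\tr(I-P)A_S\le\Nb\sum_{t\in S}\tr(I-P_t)K_t\le\Nb\,g(k).
\]

For \eqref{a3}, write $K_t=\sum_i\mu_{t,i}(Z_{(t)}v_{t,i})(Z_{(t)}v_{t,i})^T$ by \eqref{fac}. The first $k$ terms have total rank at most $k$. So $\sum_{i>k}\lambda_i(K_t)$ is at most the trace of the remaining terms.
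\end{proof}

\begin{proof}[Proof of Theorem~\ref{decay}]
Lemma~\ref{factor} gives $\mu_{t,1}\le\Nb s$. Also $\tail(r)\le\Nb R(\X)\le\Nb s^2$. Together with \eqref{a1}, these prove the first bound in \eqref{mu}.

For the other two bounds, put $\nu=\kappa h>2$, so that $a\nu=a+h$. For $l\ge0$ define
\[
m_l=\max_t\mu_{t,2^l},\qquad b_l=2^{al}m_l,\qquad\theta_l=\sum_t\sum_{2^l\le i<2^{l+1}}y_{t,i}^2 .
\]
Then $\sum_l\theta_l\le Ns^2$. For $l\ge5$ let $j=j(l)=\lfloor(l-5)/\nu\rfloor$. We have $2^l>(4\cdot2^{hj})^\kappa$ and $l<\nu(j+1)+5$. Apply \eqref{a1} with $r=2^{hj}$, and then \eqref{a2} and \eqref{a3} with $k=2^j$. This yields
\begin{equation}\label{rec}
b_l\le C_12^{aj}\sum_{i\ge j}m_i\theta_i=C_1\sum_{i\ge j}2^{-a(i-j)}b_i\theta_i,
\end{equation}
where $C_1=\Nb^22^{a(\nu+5)}$.

For $i\ge l$ we have $m_i\le m_l$. Since $j\le l/2$, the terms with $i\ge l$ contribute at most $C_1Ns^22^{-al/2}b_l$. This is at most $b_l/2$ for all $l\ge l_0$, with some $5\le l_0\le C(1+\log s)$. Absorbing these terms into the left side gives, for $l\ge l_0$,
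\[
b_l\le w_l\max_{i<l}b_i,\qquad w_l=2C_1\sum_{i\ge j(l)}2^{-a(i-j(l))}\theta_i .
\]
Each value of $j$ arises from at most $\nu+1$ values of $l$, so $\sum_{l\ge l_0}w_l\le Cs^2$. At step $l$ the running maximum of the $b_i$ grows by a factor of at most $1+w_l$. Therefore
\[
\sup_lb_l\le e^{Cs^2}\,2^{al_0}\Nb s,\qquad\sum_lb_l\le(l_0+Cs^2)\sup_lb_l .
\]
Both quantities are at most $e^{Cs^2}$ after enlarging $C$. Since $\mu_{t,i}\le m_l$ for $2^l\le i<2^{l+1}$, the remaining bounds in \eqref{mu} follow.

Finally, truncating $M_t$ in $X_{(t)}=Z_{(t)}M_t$ approximates $X_{(t)}$ by a matrix of rank at most $k$, with Frobenius error at most $s\mu_{t,k+1}$. Projecting $\X$ onto its $k$ leading singular vectors in every mode thus has error at most $s\sum_t\mu_{t,k+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{stable}]
Put $Q=I-P$ and drop the subscript $t$. By \eqref{fac} and the first bound in \eqref{mu},
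\[
\|QX\|_F^2\le\eta^2\sum_i\min\{1,\mu_i\}^2\le Cs^{2\kappa}\eta^2,
\]
because $2/\kappa>1$. This is \eqref{contain}.

Let $\X'=\prox(\Y\times_tP)$. By \eqref{core}, $QX'=0$. Firm nonexpansiveness of the proximal mapping gives
\[
\|\X-\X'\|_F^2\le\langle QY,X-X'\rangle=\langle QY,X\rangle=:\xi .
\]
From $Y=X+Z$, \eqref{K} and \eqref{fac} we obtain
\[
\xi=\|QX\|_F^2+\tr QK\ge\|QZM^{1/2}\|_F^2 .
\]
From $X=ZM$ we then obtain
\[
\xi=\langle QYM^{1/2},QZM^{1/2}\rangle\le\|QYM^{1/2}\|_F\sqrt\xi .
\]
Hence, for every $k\ge1$,
\begin{equation}\label{key}
\|\X-\X'\|_F^2\le\sum_i\mu_i\|QYv_i\|^2\le\eta^2\sum_{i\le k}\mu_i+s^2\mu_{k+1}.
\end{equation}
If $a\ge1$, then $\sum_i\mu_i\le e^{Cs^2}$ by \eqref{mu}, and \eqref{key} with $k\to\infty$ gives the first bound in \eqref{err}.

Suppose next that $\mu_i\le\Lambda i^{-b}$ with $0<b<1$. We may assume $\eta>0$. Taking $k=\lceil s^2/\eta^2\rceil\le2s^2/\eta^2$ bounds \eqref{key} by a constant depending on $b$ times $\Lambda s^2(\eta/s)^{2b}$. The choice $(\Lambda,b)=(e^{Cs^2},a)$ gives the first bound in \eqref{err} when $a<1$. The choice $(\Lambda,b)=(Cs^2,1/\kappa)$ gives the second.
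\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Let $\mathcal I$ be a set of $2k$ labels disjoint from $\{0,\dots,N\}$. Index mode $1$ by $\{2,\dots,N\}\cup\mathcal I$ and the other modes by $\{0,1\}\cup\mathcal I$, padding with zeros to size $n$. Put $\delta=1/(2\sqrt k)$ and fix $i_*\in\mathcal I$. Let $\X$ have the following $N$ nonzero entries:
\begin{itemize}
\item for each $j=2,\dots,N$, the value $1$ at the position with index $j$ in mode $1$, index $1$ in mode $j$, and index $0$ elsewhere;
\item the value $\delta$ at $(i_*,0,\dots,0)$.
\end{itemize}
For balanced $S\ni1$, each row of $X_S$ has at most one nonzero entry. The polar factor is therefore obtained by normalizing the nonzero columns. The column that contains $\delta$ also contains $|S|-1\ge1$ ones. So the average $\Z_1$ of the polar factors has the same support as $\X$. Its entries lie in $(0,1]$, and its entry at $(i_*,0,\dots,0)$ is $\zeta\delta$ for some $\zeta\in(0,1]$. These values do not depend on $i_*$.

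Put $y=(1+\zeta)\delta\le1$ and
\[
\Z=\Z_1+y\sum_{i\in\mathcal I\setminus\{i_*\}}e_i^{\otimes N}.
\]
In every unfolding the added term has spectral norm $y$ and avoids the nonzero rows and columns of $\X$. Hence $\Z\in\partial R(\X)$, and $\Y=\X+\Z$ satisfies $\prox(\Y)=\X$. Moreover $\|\Y\|_F^2\le4(N-1)+2ky^2\le4N$.

The rows of $Y_{(1)}$ are orthogonal, and all those indexed by $\mathcal I$ have norm $y$. The Gram matrix is thus the same for every $i_*$, and so is the law of the selected projection $P$. Since $\sum_{i\in\mathcal I}\mathbb E\|Pe_i\|^2\le k$, we can choose $i_*$ with $\mathbb E\|(I-P)e_{i_*}\|^2\ge1/2$. The mode-$1$ fiber of $\X$ at $(0,\dots,0)$ is $\delta e_{i_*}$. Therefore
\[
\mathbb E\|\X-\X'\|_F\ge\delta\,\mathbb E\|(I-P)e_{i_*}\|\ge\delta\,\mathbb E\|(I-P)e_{i_*}\|^2\ge\delta/2.\qedhere
\]
\end{proof}

\section{\textbf{Proofs for Section \ref{secapp}}}

\begin{proof}[Proof of Theorem~\ref{grad}]
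Take $\X_0$ and $\Z_0$ from \eqref{Z0} with side $\lfloor n/2\rfloor$. Let $V$ be the isometry $e_i\mapsto e_{2i}$ into $\mathbb R^n$. Since $D_ne_{2i}=e_{2i-1}-e_{2i}$, the matrix $V'=D_nV/\sqrt2$ is also an isometry.

Put $\X=\epsilon\X_0\times_1V\cdots\times_NV$. Then $\nabla_t\X$ is the image of $\sqrt2\epsilon\X_0$ under $V'$ in mode $t$ and $V$ in the other modes. So $\X$ and all $\nabla_t\X$ have the stated ranks. The same isometries send $\Z_0$ to some $\Z_t\in\partial R(\nabla_t\X)$.

The function $\Phi(|x|)+Lx^2/2$ is convex, with subdifferential $[-1,1]$ at zero. By Lewis's theorem on functions of singular values \cite{lewis}, $R_\Phi+\frac L2\|\cdot\|_F^2$ is convex. Its subgradients at $\mathcal G$ include $L\mathcal G$ plus any average of the matrices \eqref{sub} with $UV^T$ replaced by $U\Phi'(\Sigma)V^T$. Since $|\Phi'(x)-1|\le Lx$, one subgradient at $\nabla_t\X$ has the form
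\[
\Z_t+\mathcal H_t+L\nabla_t\X,\qquad\|\mathcal H_t\|_F\le L\|\nabla_t\X\|_F .
\]
As $\|\nabla_t\|_2\le2$ and $4\tau L<1$, the objective is strongly convex. Its optimality condition holds at $\X$ for
\[
\Y=\X+\frac\tau{|\Gamma|}\sum_{t\in\Gamma}\nabla_t^T(\Z_t+\mathcal H_t).
\]
For small $\epsilon$ we have $\|\Y\|_F\le2\tau\sqrt{9N^2+1}+O(\epsilon)\le7N\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{alg}]
Consider one mode and condition on the earlier sketches. Then $\|A\|_F\le s$. We use \cite[Cor.~10.10]{hmt}, which states that for $j\ge2$ and $l-j\ge2$,
\[
\mathbb E\|(I-Q_1Q_1^T)A\|_2\le\Biggl[\Bigl(1+\sqrt{\tfrac j{l-j-1}}\Bigr)\sigma_{j+1}^{2q+1}+\frac{e\sqrt l}{l-j}\Bigl(\sum_{i>j}\sigma_i^{4q+2}\Bigr)^{1/2}\Biggr]^{1/(2q+1)},
\]
where $\sigma_i=\sigma_i(A)$. Take $j=\lfloor l/2\rfloor$. Since $\sigma_{j+1}\le s/\sqrt{j+1}$ and the square root of the sum is at most $s\sigma_{j+1}^{2q}$, the right side is at most $Cs/\sqrt l$.

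Almost surely the range of $Q_2$ contains that of $A^TQ_1$. Indeed, either $T_1$ has full column rank, or $T_1$ and $T_2$ span the ranges of $A$ and $A^T$. Hence $Q_1^TA=DQ_2^T$, and
\[
\|(I-FF^T)A\|_2\le\|(I-Q_1Q_1^T)A\|_2+\|\tilde R_{22}\|_2,
\]
where $\tilde R_{22}$ is the trailing $p\times p$ block of $\tilde R$. Column pivoting makes the diagonal of $\tilde R$ nonincreasing in modulus. It also bounds the norm of each column of $\tilde R_{22}$ by $|\tilde R_{k+1,k+1}|\le s/\sqrt{k+1}$. Therefore $\mathbb E\|(I-FF^T)A\|_2\le Cs\sqrt{p/k}$.

Let $\Y_t$ be $\Y$ projected in its first $t$ modes. At step $t$, the matrix $A$ equals the mode-$t$ unfolding of $\Y_{t-1}$ up to an isometry on the right. Apply \eqref{err} to each pair $\Y_{t-1},\Y_t$, take expectations by Jensen's inequality, and sum over $t$. This proves the upper bound.

For the lower bound, the range of $T_1$ in mode $1$ is a Gram rule of size $l$, because the columns of $AG$ are independent with law $\mathcal N(0,AA^T)$. The input from Theorem~\ref{lower}, with $l$ in place of $k$, has mode-$1$ rank at least $l$. So $T_1$ and $Q_1$ have the same range almost surely. By \eqref{core}, this range contains the mode-$1$ fibers of $\prox(\hat\Y)$. The expected error is therefore at least $1/(4\sqrt{k+p})$.
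\end{proof}

\end{document}
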